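\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\VC}{\mathcal{V}}

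\begin{document}

\title{Control sets of linear control systems on $\R^n$.\\ The limits of explicit computation.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which linear control systems with a box as control range have an explicitly computable control set. Assume the Kalman rank condition and the existence of an equilibrium for an interior control value, and let $D$ be the control set with nonempty interior. Then $D$ can be defined with exponentials and restricted sines if and only if each stable and each unstable component of a control vector has real spectrum or returns to its own line under the flow. Otherwise $D$ is not definable in any o-minimal structure. For normal stable systems that fail this condition, the differential order of an analytic piece of $\partial D$ is comparable to the largest number of switchings of its extremal controls. Hence, for an open set of single-input systems in each dimension $n\geq3$, no open piece of $\partial D$ is differentially algebraic. We also characterize the normal systems with controls in $[-1,1]^m$ whose minimum time function has bounded differential order.
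\end{abstract}

\section{Introduction}

Fix a real $n\times n$ matrix $A$ and a real $n\times m$ matrix $B$ with columns $b_1,\dots,b_m$. We study the linear control system (LCS)
\[
\dot x=Ax+Bu,\qquad u\in\Omega:=[u_1^-,u_1^+]\times\dots\times[u_m^-,u_m^+],\tag{$\Sigma$}
\]
where $u_j^-<u_j^+$. We assume that the Kalman rank condition holds and that $Bu_0\in\operatorname{Im}A$ for some $u_0\in\inner\Omega$. The second condition is automatic when $A$ is invertible. The system then has exactly one control set $D$ with nonempty interior, and we ask when $D$ can be written down.

For one input in the plane, and complex eigenvalues off the imaginary axis, Ayala, Da Silva and Mamani \cite{ADM} show that $\partial D$ is a periodic orbit made of two arcs of spirals. Real eigenvalues are treated in \cite{ADR}. Hu, Lin and Qiu \cite{HLQ} describe the boundary of the null controllable region in any dimension by extremal trajectories, with closed formulas for real spectrum and for the plane. In these two situations Dantam and Pouly \cite{DP} obtain decidability results, partly conditional, by expressing reachability with exponentials and restricted sines. Regularity of the minimum time function and the density of switchings are studied in \cite{CN} and \cite{DOM}. In general, however, $D$ is only known through an infinite series over the zeros of an exponential polynomial. To our knowledge, it has not been determined when a finite formula can replace this series.

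Call a vector $b$ {\it tame} if its minimal polynomial with respect to $A$ has only real roots, or if $\rme^{\omega A}b\in\R b$ for some $\omega>0$. These are the mechanisms behind the real and the complex planar cases. We show that there is no third one, for two different meanings of the word formula.

The first meaning is global. Theorem \ref{main} says that $D$ is definable from the arithmetic operations, the exponential and the restricted sine if and only if the stable and unstable components of all the $b_j$ are tame. In every other case $D$ lies in no o-minimal structure, so adding further o-minimal functions does not help.

The second meaning is local, and it admits unrestricted sines, implicit equations and all one-variable solutions of algebraic differential equations. Whatever is built from these has finite {\it differential order} (Definition \ref{order}). Suppose that $A$ is stable, that each pair $(A,b_j)$ is controllable, and that the $b_j$ are not tame. Theorem \ref{boundary} says that every connected analytic open piece $M$ of $\partial D$ satisfies
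\[
\nu(M)\leq\ord M\leq 2nm\,\nu(M),
\]
where $\nu(M)$ is the supremum of the numbers of switchings of the components of the extremal controls of $M$. If the eigenvalues of largest real part are all non-real, both sides are infinite for every $M$. For instance, no piece of the boundary of the control set of
\begin{equation}\label{example}
y'''+4y''+6y'+4y=u,\qquad |u|\leq1,
\end{equation}
however small, is given by such a formula, although this boundary is analytic on a dense open subset.

The formulas in the tame case are essentially those of \cite{HLQ,ADM,DP}; the new results are the obstructions. Using monodromy to rule out formulas goes back to Khovanskii \cite{Kh}, and our way of producing transpositions is modelled on Harris's uniform position argument for algebraic curves \cite[Chapter III]{ACGH}. Large monodromy is not enough here, since each single switching time has finite order. We prove instead that a sum over $N$ switching times has order at least $N$, and that the tails of the infinite series are analytic continuations of one another. The article ends with an application to the minimum time problem.

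\bigskip

{\bf Notations:} We write $\langle p,x\rangle=\sum p_kx_k$, also for complex vectors, and $x^\perp=\{p:\langle p,x\rangle=0\}$. A matrix is {\it stable} if its eigenvalues have negative real parts. A {\it null} set has Lebesgue measure zero. Definitions in a structure may use real parameters.

\section{Analytic properties of the zeros of switching functions}

This section bounds from below the complexity of a finite sum taken over zeros of exponential polynomials. We first say how complexity is measured.

\begin{definition}\label{order}
Let $\varphi$ be a germ of a real or complex analytic function of $x_1,\dots,x_k$. Let $\C\langle\varphi\rangle$ be the field generated over $\C$ by the $x_i$, by $\varphi$ and by all its partial derivatives. The differential order of $\varphi$ is
\[
\ord\varphi:=\operatorname{trdeg}_\C\C\langle\varphi\rangle-k.
\]
We call $\varphi$ differentially algebraic if $\ord\varphi<\infty$.
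\end{definition}

Finite order means that $\varphi$ solves a nontrivial algebraic differential equation in each variable separately. This class is closed under arithmetic operations, composition and taking implicit functions (see \cite{Os,Ru}). It contains the elementary, elliptic, Bessel and hypergeometric functions of one variable.

The order is invariant under analytic continuation and under adding a polynomial, and $\ord(\varphi+\psi)\leq\ord\varphi+\ord\psi$. Inverting a Jacobian matrix gives the following principle.
\begin{itemize}
\item[(P)] Let $L$ be a field of meromorphic germs containing two local coordinate systems $y$ and $z$. If $L$ is stable under the $\partial/\partial y_i$, it is stable under the $\partial/\partial z_i$.
\end{itemize}
If a connected analytic hypersurface $M\subset\R^n$ is locally a graph $x_n=\psi(x_1,\dots,x_{n-1})$, we put $\ord M:=\ord\psi$. By (P), this depends neither on the linear coordinates nor on the point. A hypersurface with a regular parametrization or a regular equation by differentially algebraic functions has finite order.

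In the rest of the section $A$ is any real matrix and $b_1,\dots,b_m$ are any nonzero real vectors. For $t\in\C$ and $p\in\C^n$ set
\[
\gamma_j(t):=\rme^{tA}b_j,\qquad f^j_p(t):=\langle p,\gamma_j(t)\rangle .
\]
Fix a primitive $\Gamma_j$ of $\gamma_j$, real on $\R$, and take $\Gamma_j=A^{-1}\gamma_j$ if $A$ is invertible. Let $\chi_j$ be the minimal polynomial of $b_j$. The {\it switching functions} $f^j_p$ form the space $\EC_j$ of all solutions of $\chi_j(d/dt)f=0$, and real $p$ give all the real solutions.

\begin{definition}
A vector $b$ has real spectrum if its minimal polynomial has only real roots. It is periodic if $\rme^{\omega A}b\in\R b$ for some $\omega>0$. It is tame if it has one of these properties, and wild otherwise.
\end{definition}

The zero vector is tame. A vector is periodic exactly when the roots of its minimal polynomial are simple, have the same real part, and have imaginary parts that are integer multiples of one number. So tameness depends only on the minimal polynomial, and it is unchanged when $A$ is replaced by $-A$. We write $b_j\sim b_1$ if $b_j=c\,\rme^{sA}b_1$ for some real $c$ and $s$. In that case $\chi_j=\chi_1$.

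\begin{lemma}\label{wild}
If $b_1$ is wild, the following vectors are linearly independent over $\C$:
\begin{itemize}
\item[(a)] $b_1$, $Ab_1$ and $A^2b_1$;
\item[(b)] $\gamma_1(t)$ and $\gamma_1(t')$, for all complex $t\neq t'$;
\item[(c)] $\gamma_1(t)$ and $\gamma_j(t')$, for all complex $t,t'$, provided that $b_j\not\sim b_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A vector whose minimal polynomial has degree at most two is tame.

(b) Suppose that $\rme^{sA}b_1=cb_1$ with $s\in\C\setminus\{0\}$. A non-real root $\lambda$ of $\chi_1$ satisfies $\rme^{s\lambda}=c=\rme^{s\bar\lambda}$. Hence $s$ is real, $c$ is real, and $b_1$ is periodic, a contradiction.

(c) If $b_j=c\,\rme^{sA}b_1$ with complex $c$ and $s$, then also $b_j=\bar c\,\rme^{\bar sA}b_1$. By (b), $s=\bar s$, and then $c=\bar c$.
\end{proof}

\begin{lemma}\label{sheet}
Let $b_1$ be wild, $\K\in\{\R,\C\}$ and $t_0\in\K$. There are an analytic hypersurface $S\subset\K^n$ and an analytic function $\zeta:S\to\K$, taking the value $t_0$, such that for all $q\in S$ the number $\zeta(q)$ is a zero of $f^1_q$ of multiplicity two and
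\[
T_qS=\gamma_1(\zeta(q))^\perp .
\]
No open subset of $S$ lies in a hyperplane. If $\K=\C$, a small loop around $S$ exchanges the two zeros close to $\zeta(q)$.
\end{lemma}

\begin{proof}
By Lemma \ref{wild}(a), some $f^1_p$ with $p\in\K^n$ has a zero of multiplicity exactly two at $t_0$. For $q$ near $p$, let $\zeta(q)$ be the critical point of $f^1_q$ near $t_0$, and put $\kappa(q)=f^1_q(\zeta(q))$. Then $\nabla\kappa(q)=\gamma_1(\zeta(q))\neq0$, and we take $S=\{\kappa=0\}$.

If an open subset of $S$ lay in a hyperplane, then $\zeta$ would have a constant value $t$ on it, by Lemma \ref{wild}(b). The subset would lie in $\gamma_1(t)^\perp\cap\gamma_1'(t)^\perp$, which has codimension two. This is impossible.

Finally, $f^1_q(\zeta(q)+z)=\kappa(q)+z^2e(q,z)$ with $e\neq0$. In the coordinate $z\sqrt{e}$ the two zeros are $\pm\sqrt{-\kappa(q)}$.
\end{proof}

A simple zero of $f^j_p$ extends to a holomorphic germ $\tau$ at $p$ with $f^j_q(\tau(q))=0$. We call $\tau$ a {\it root of index $j$}, and we call
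\[
w_\tau(q):=\langle q,\Gamma_j(\tau(q))\rangle
\]
its {\it term}. If $p$ and $\tau(p)$ are real, $\varepsilon_\tau$ denotes the sign of $(f^j_p)'(\tau(p))$. Differentiation gives
\begin{equation}\label{derivatives}
\nabla\tau=-\frac{\gamma_j(\tau)}{\langle q,A\gamma_j(\tau)\rangle},\qquad
\nabla w_\tau=\Gamma_j(\tau),\qquad
\nabla^2w_\tau=-\frac{\gamma_j(\tau)\gamma_j(\tau)^\top}{\langle q,A\gamma_j(\tau)\rangle}.
\end{equation}
So the entries of $q$, $\gamma_j(\tau)$ and $\Gamma_j(\tau)$ generate a field that is stable under differentiation, and
\begin{equation}\label{upper}
\ord w_\tau\leq2n .
\end{equation}

Let $b_1$ be wild and $J:=\{1\}\cup\{j:b_j\not\sim b_1\}$. Call $p$ {\it full} if, for each $j\in J$, the function $f^j_p$ and its derivatives span $\EC_j$. As a module over $\C[d/dt]$, the space $\EC_j$ is isomorphic to $\C[z]/(\chi_j)$. Hence the points that are not full form a finite union of hyperplanes.

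Let $\NC$ be the set of $p\in\C^n$ that are not full, or for which some $f^j_p$ with $j\in J$ has a multiple complex zero. Unless $b_j$ is an eigenvector, the pairs $(p,t)$ with $t$ a multiple zero of $f^j_p$ form a vector bundle of rank $n-2$ over $\C$. If $b_j$ is an eigenvector and $p$ is full, $f^j_p$ has no zeros. Therefore $\NC$ has zero $(2n-1)$-dimensional Hausdorff measure.

At each $p\notin\NC$ there are infinitely many roots of index $1$. Indeed, $f^1_p$ involves two distinct exponents, while a function of exponential type with finitely many zeros is a polynomial times one exponential.

\begin{proposition}\label{swap}
Let $b_1$ be wild and $p_0\notin\NC$. Let $\tau\neq\tau'$ be roots of index $1$ at $p_0$, and let $\FC$ be a finite set of other roots at $p_0$ with indices in $J$. Then analytic continuation along some loop based at $p_0$ exchanges $\tau$ and $\tau'$ and returns each element of $\FC$ to itself.
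\end{proposition}

\begin{proof}

\step{1} Let $p(s)$, $s\in[0,1]$, be a path of full points with $p(s)\notin\NC$ for $s<1$. Then each root with index $j\in J$ continues along $[0,1)$, and its value converges to a zero of $f^j_{p(1)}$.

We omit the index $j$. Put $\|g\|=\max_{|z|\leq1}|g(z)|$ for $g\in\EC$. By compactness of the unit sphere of $\EC$, there is $\delta>0$ such that each $g\in\EC$ satisfies $|g|\geq\delta\|g\|$ on some circle $|z|=r(g)$ with $0<r(g)<1$. If $p$ is full, then $f_q-f_p=\sum_{k<\dim\EC}\ell_k(q-p)f_p^{(k)}$ with linear forms $\ell_k$. Hence
\[
\|(f_q-f_p)(t_0+\cdot)\|\leq C|q-p|\,\|f_p(t_0+\cdot)\|,
\]
with $C$ independent of $t_0\in\C$. So every $t_0$ is the center of a circle of radius less than one on which no $f_q$ with $|q-p|<\delta/C$ vanishes. A continuous family of zeros therefore stays bounded while $q$ stays in this ball.

Suppose that the root continues along $[0,s_1)$, and apply this to $p=p(s_1)$. The limit set of its values as $s\to s_1$ is nonempty, connected and made of zeros of $f_p$, so it is one point. If $s_1<1$, this zero is simple and the continuation goes on.

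\step{2} There is a full point $p_*$ on the complex hypersurface $S$ of Lemma \ref{sheet} at which $\zeta(p_*)$ is the only multiple zero of $f^1_{p_*}$, and the other $f^j_{p_*}$, $j\in J$, have only simple zeros.

The points that are not full form a null subset of $S$, by Lemma \ref{sheet}. For $j\in J$, consider the pairs $(q,t)$ such that $q\in S$, $t$ is a multiple zero of $f^j_q$, and $(j,t)\neq(1,\zeta(q))$. They form a locally analytic set, hence a countable union of complex manifolds. Differentiating $f^j_q(t)=0$ shows that the $q$-component of a tangent vector to one of these manifolds lies in $\gamma_j(t)^\perp$. It also lies in $T_qS=\gamma_1(\zeta(q))^\perp$. By Lemma \ref{wild}, the projection to $S$ has rank at most $n-2$. Its image is null in $S$, by Sard's theorem.

\step{3} Construction of the loop.

Let $Y$ be the set of $(q,t,t')$ such that $t\neq t'$ are simple zeros of $f^1_q$. By Lemma \ref{wild}(b), $Y$ is the complement of a proper analytic subset in a vector bundle over $\{(t,t')\in\C^2:t\neq t'\}$. So $Y$ is a connected manifold, and its projection to $\C^n$ is locally biholomorphic.

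Almost every real ray issuing from a given point of $\C^n$ misses $\NC$, except possibly at its origin, because the radial projection of $\NC$ is null in the sphere. Using broken lines in charts, we conclude that the part of $Y$ lying over $\C^n\setminus\NC$ is path connected.

Take a short segment that ends at $p_*$ and otherwise misses $\NC$. Over its first point, the two zeros close to $\zeta(p_*)$ define a point of $Y$. Join $(p_0,\tau(p_0),\tau'(p_0))$ to that point over $\C^n\setminus\NC$, project to $\C^n$, and go on along the segment. We get a path as in Step 1 along which $\tau$ and $\tau'$ tend to $\zeta(p_*)$.

The elements of $\FC$ also continue and converge. Those of index $1$ stay distinct from $\tau$ and $\tau'$, so they do not tend to the double zero $\zeta(p_*)$. By Step 2, all elements of $\FC$ tend to simple zeros, and so they are single valued near $p_*$. Now follow the path until close to $p_*$, turn once around $S$, and return along the path.
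\end{proof}

\begin{theorem}\label{finite}
Let $b_1$ be wild and $p\in\R^n$. Let $\FC$ be a finite set of roots at $p$ with real values, $N$ of which have index $1$. Let $\Psi$ be a linear function plus a finite linear combination of terms belonging to tame vectors $b_j$. Then
\[
\Phi:=\sum_{\tau\in\FC}\varepsilon_\tau w_\tau+\Psi\qquad\mbox{satisfies}\qquad\ord\Phi\geq N .
\]
\end{theorem}

\begin{proof}
If $b_j=c\,\rme^{sA}b_1$ and $\tau$ has index $j$, then $\tau+s$ is a root of index $1$. Moreover, $\varepsilon_\tau w_\tau=|c|\,\varepsilon_{\tau+s}w_{\tau+s}$ up to a linear function. Since $|c|>0$, collecting these terms causes no cancellation. After possibly increasing $N$ we may therefore write
\[
\Phi=\sum_{k=1}^Na_kw_{\tau_k}+\Psi_1,\qquad a_k\neq0 .
\]
Here the $\tau_k$ are distinct roots of index $1$, and $\Psi_1$ is a linear function plus a finite combination of terms with indices in $J\setminus\{1\}$. Assume that $d:=\ord\Phi$ is finite.

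\step{1} At almost every point of $\C^n$, the terms of any $N+1$ distinct roots of index $1$ have linearly independent $N$-jets.

Suppose that $\sum c_\sigma w_\sigma=0$ is a finite relation between terms of index $1$ at a point outside $\NC$, with $c_{\sigma}\neq0$ for some $\sigma$. By Proposition \ref{swap} we can exchange this $\sigma$ with a root $\sigma'$ that does not occur, keeping the others fixed. Subtraction gives $w_\sigma=w_{\sigma'}$. By (\ref{derivatives}), $\gamma_1(\sigma)$ and $\gamma_1(\sigma')$ are parallel, contrary to Lemma \ref{wild}(b). So the terms are linearly independent.

By the generalized Wronskian criterion, $N+1$ linearly independent holomorphic functions on a connected open set have linearly independent $N$-jets outside a proper analytic subset. The tuples $(q,t_0,\dots,t_N)$, with the $t_k$ distinct simple zeros of $f^1_q$, form a second countable manifold. Hence only countably many such subsets have to be removed.

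\step{2} The jets of the continuations of $\Phi$.

The Zariski closure of the set of pairs $(q,j^N\Phi(q))$ is irreducible of dimension at most $n+d$. Its fiber $V$ over almost every point $p_0$ has dimension at most $d$. Choose such a $p_0\notin\NC$ near $p$, for which Step 1 also holds. For each root $\sigma$ of index $1$ at $p_0$ put $x_\sigma=j^Nw_\sigma(p_0)$.

Polynomial relations persist under analytic continuation. By Proposition \ref{swap}, the tuple $(\tau_1,\dots,\tau_N)$ can be continued to any tuple of distinct roots of index $1$ while $\Psi_1$ returns to itself. Therefore
\begin{equation}\label{jets}
a_1x_{\sigma_1}+\dots+a_Nx_{\sigma_N}+j^N\Psi_1(p_0)\in V\quad\mbox{whenever the $\sigma_k$ are distinct.}
\end{equation}

\step{3} It holds that $\dim V\geq N$.

Let $X$ be minimal among the algebraic sets that contain infinitely many $x_\sigma$. Then $X$ is irreducible, and the $x_\sigma$ lying in $X$ remain Zariski dense in $X$ after finitely many are removed. By Step 1, the differences $x-x'$ of points of $X$ span a space of dimension at least $N$.

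Let $X_k$ be the Zariski closure of $a_1X+\dots+a_kX$, with $X_0=\{0\}$. These sets are irreducible. Letting one $\sigma_k$ vary at a time in (\ref{jets}), we get $X_N+j^N\Psi_1(p_0)\subset V$. If $\dim X_{k+1}>\dim X_k$ for all $k<N$, we are done. Otherwise there is $k<N$ such that $X_k+a_{k+1}x=X_{k+1}$ for every $x\in X$. Then $X_k$ is invariant under translation by the vectors $a_{k+1}(x-x')$. Being algebraic, it is invariant under their complex span. So $\dim X_N\geq\dim X_k\geq N$ again.

Steps 2 and 3 give $d\geq N$.
\end{proof}

\section{Linear control systems on $\R^n$}

Controls are measurable functions with values in $\Omega$. A {\it control set} is a set $D$ that is maximal with two properties: from each of its points some trajectory stays in $D$ for all positive times, and $D$ lies in the closure of the positive orbit of each of its points.

Let $\R^n=E^-\oplus E^0\oplus E^+$ be the splitting into the stable, central and unstable subspaces of $A$, with projections $\pi^-,\pi^0,\pi^+$. Our assumptions allow us to translate $x$ and $u$ so that $0\in\inner\Omega$. It is known (\cite[Theorem 3]{CS} and \cite[Section 3.6]{So}) that the only control set with nonempty interior is then
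\begin{equation}\label{split}
D=K^-+E^0+\inner_{E^+}K^+,\qquad
K^\pm:=\Big\{\mp\int_0^\infty\rme^{\mp tA}\pi^\pm Bu(t)\,dt\Big\},
\end{equation}
where $u$ runs over all controls.

For $T\in(0,\infty]$, with $A$ stable if $T=\infty$, consider the compact convex set
\[
K_T:=\Big\{\sum_j\int_0^Tu_j(t)\gamma_j(t)\,dt:\ |u_j|\leq1\Big\}.
\]
Its support function is
\[
h_T(p)=\sum_j\int_0^T|f^j_p(t)|\,dt .
\]
Up to a translation, $K^\pm$ is the set $K_\infty$ of the stable matrix $\mp A|_{E^\pm}$ and of positive multiples of the vectors $\pi^\pm b_j$. Zero vectors can be discarded. So we first study $h_T$, in the notation of Section 2.

\subsection{The order of the support function}

Suppose that $f^j_p$ has only simple zeros in $[a,a']$ and none at the endpoints. Integrating between consecutive zeros gives, for real $q$ near $p$,
\begin{equation}\label{integral}
\int_a^{a'}|f^j_q|\,dt=\Big[\sgn f^j_p(t)\,\langle q,\Gamma_j(t)\rangle\Big]_{t=a}^{t=a'}-2\sum_\tau\varepsilon_\tau w_\tau(q),
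\end{equation}
where $\tau$ runs over the roots of index $j$ at $p$ with values in $(a,a')$.

\begin{lemma}\label{double}
If some $f^j_p$ has a multiple zero at a finite time $t_0\in[0,T]$, then $h_T$ is not of class $C^2$ in any neighborhood of $p$.
\end{lemma}

\begin{proof}
Take $q$ with $f^j_q(t_0)=1$. Near $t_0$ we have $|f^j_p(t)|\leq C(t-t_0)^2$. The identity $|x+y|+|x-y|-2|x|=2(|y|-|x|)_+$ gives, for small $\epsilon>0$,
\[
h_T(p+\epsilon q)+h_T(p-\epsilon q)-2h_T(p)\geq2\int_0^T\big(\epsilon|f^j_q|-|f^j_p|\big)_+dt\geq c\,\epsilon^{3/2},
\]
with $c>0$. For a $C^2$ function the left side would be $O(\epsilon^2)$.
\end{proof}

\begin{theorem}\label{support}
Let $T<\infty$, or let $T=\infty$ and $A$ be stable. Suppose that $h_T$ is analytic on a connected open set $W\subset\R^n$.
\begin{itemize}
\item[1.] For $p\in W$ outside finitely many hyperplanes, $h_T$ coincides near $p$ with a linear function plus $-2\sum\varepsilon_\tau w_\tau$. The sum is over all the roots at $p$ with values in $(0,T)$.
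\item[2.] If $b_j$ is wild, then for every $p\in W$ the order of $h_T|_W$ is at least the number of zeros of $f^j_p$ in $(0,T)$. In particular it is infinite if there are infinitely many zeros.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{double}, for $p\in W$ all the zeros in $[0,T]$ are simple. Any finite number of zeros in $(0,T)$ thus persists under small changes of $p$, and it suffices to prove item 2 outside finitely many hyperplanes. We assume that $f^j_p(0)\neq0$ for all $j$.

If $T<\infty$, assume also that $f^j_p(T)\neq0$ for all $j$. Then item 1 is (\ref{integral}), and item 2 follows from Theorem \ref{finite}. From now on $T=\infty$ and $h=h_\infty$.

\step{1} The zeros are uniformly simple at infinity.

Write $A=A_0+R$, where the real matrix $R$ acts as $i\operatorname{Im}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. The closure $\TT$ of $\{\rme^{tR}:t\geq0\}$ is a compact torus that commutes with $A$. Each of its elements is a limit of $\rme^{t_kR}$ with $t_k\to\infty$. The eigenvalues of $A_0$ are real and negative, so as $t\to\infty$
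\begin{equation}\label{asymptotic}
\gamma_j(t)=\rho_j(t)\,\rme^{tR}(v_j+o(1)),\qquad\rho_j(t)=t^{k_j}\rme^{\lambda_jt},
\end{equation}
where $\lambda_j<0$, $v_j\neq0$ and $A_0v_j=\lambda_jv_j$. We assume also that $\langle p,v_j\rangle\neq0$ for all $j$, and we claim that
\begin{equation}\label{transversal}
|\langle p,\theta v_j\rangle|+|\langle p,\theta Av_j\rangle|>0\qquad\mbox{for all $\theta\in\TT$ and all $j$.}
\end{equation}
If $Rv_j=0$, then $\theta v_j=v_j$ and the claim is clear. Otherwise $v_j$ and $Av_j$ are independent, because $R$ has no nonzero real eigenvalue. Take $t_k\to\infty$ with $\rme^{t_kR}\to\theta$. The plane spanned by $\gamma_j(t_k)$ and $\gamma_j'(t_k)$ tends to the plane spanned by $\theta v_j$ and $\theta Av_j$. If $p$ annihilated the latter, there would be $p_k\to p$ such that $f^j_{p_k}$ has a multiple zero at $t_k$. This contradicts Lemma \ref{double}.

Let $Q=\{\theta^\top p:\theta\in\TT\}$. By (\ref{asymptotic}), (\ref{transversal}) and compactness, there are $\delta,t_*>0$ such that
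\begin{equation}\label{uniform}
|f^j_q(t)|+|(f^j_q)'(t)|\geq\delta\rho_j(t)\qquad\mbox{for $q\in Q$, $t\geq t_*$.}
\end{equation}
Increasing $t_*$ if necessary, $|\gamma_j(t+z)|\leq C\rho_j(t)$ for $t\geq t_*$ and complex $|z|\leq1$. The same kind of bound holds for $\Gamma_j$, $\gamma_j'$ and $\gamma_j''$.

\step{2} The tails are analytic near $Q$.

On the open set of real $(q,a)$ such that $f^j_q(a)\neq0$ for all $j$, define
\[
H(q,a):=\sum_j\Big(\int_a^\infty|f^j_q|\,dt+\sgn f^j_q(a)\,\langle q,\Gamma_j(a)\rangle\Big).
\]
Note that $\partial H/\partial a=0$. Let $(q,a)$ be in this set, with $q\in Q$ and $a\geq t_*+1$, and let $t>a$ be a zero of $f^j_q$. By (\ref{uniform}) and Taylor's formula, $|f^j_q(t+z)|\geq\delta\rho_j(t)|z|/2$ for complex $|z|\leq r$, where $r>0$ does not depend on $t$. So these zeros are $r$-separated. By Rouch\'e's theorem, there is a complex ball around $q$, independent of $t$, on which $f^j_{q'}$ has exactly one zero within distance $r$ of $t$. The corresponding root $\tau$ is holomorphic on this ball, it is real for real $q'$, and $|w_\tau|\leq C\rho_j(t)$ there.

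Conversely, let $q'$ be real and close to $q$, and let $t'>a$ be a zero of $f^j_{q'}$. Then $|f^j_q(t')|\leq C|q'-q|\rho_j(t')$, so $|(f^j_q)'(t')|\geq\delta\rho_j(t')/2$ by (\ref{uniform}). Hence $f^j_q$ has a real zero at distance $O(|q'-q|)$ from $t'$, uniformly in $t'$. No zero crosses $a$ for $q'$ near $q$. So the zeros of $f^j_{q'}$ in $(a,\infty)$ are exactly the values $\tau(q')$. Since $\Gamma_j$ vanishes at infinity, we obtain near $q$
\begin{equation}\label{tail}
H(\cdot,a)=-2\sum_{\tau(q)>a}\varepsilon_\tau w_\tau ,
\end{equation}
and the series converges uniformly on a complex ball. Taking $q=p$ and using (\ref{integral}) on $[0,a]$ proves item 1.

\step{3} At $p$, a fixed tail continues analytically to arbitrarily remote tails.

Choose $\beta>0$ and a convex neighborhood $\VC$ of $0$ in the Lie algebra of $\TT$ such that $|\langle p,\rme^\Lambda v_j\rangle|\geq\beta$ for all $\Lambda\in2\VC$ and all $j$. The set $I$ of times $t>0$ with $\rme^{tR}\in\exp\VC$ is unbounded. Fix a large $a\in I$, and let $s_1\in I$ be arbitrary, say $\rme^{s_1R}=\rme^\Lambda$ with $\Lambda\in\VC$. Then
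\[
q_s:=\exp(s\Lambda/s_1-sR)^\top p,\qquad s\in[0,s_1],
\]
is a loop in $Q$ based at $p$. By (\ref{asymptotic}),
\[
f^j_{q_s}(a+s)/\rho_j(a+s)=\langle p,\rme^{s\Lambda/s_1}\rme^{aR}v_j\rangle+o(1),
\]
where the error tends to zero as $a\to\infty$, uniformly in $s$ and $s_1$. So, for our large $a$, none of these numbers vanishes. By Step 2, $H(\cdot,a+s)$ is analytic near $q_s$. As $H$ is locally independent of its second argument, these germs form an analytic continuation along the loop. Consequently, the germs at $p$ satisfy
\[
\ord H(\cdot,a+s_1)=\ord H(\cdot,a)\qquad\mbox{for all }s_1\in I .
\]

\step{4} Proof of item 2.

We may assume that $\ord h<\infty$. Near $p$, the function $h-H(\cdot,a)$ is linear up to finitely many terms. So $d:=\ord H(\cdot,a)$ is finite, by (\ref{upper}). By Step 3, the difference $H(\cdot,a)-H(\cdot,a+s_1)$ has order at most $2d$. By (\ref{tail}), it equals $-2\sum\varepsilon_\tau w_\tau$, summed over the roots with values in $(a,a+s_1)$. Theorem \ref{finite} shows that, for wild $b_j$, the function $f^j_p$ has at most $2d$ zeros in this interval. Since $s_1$ is arbitrarily large, $f^j_p$ has finitely many zeros in $(0,\infty)$.

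If $b_j$ has real spectrum, $f^j_p$ has at most $n-1$ real zeros, by Rolle's theorem. If $\rme^{\omega A}b_j=cb_j$, then $|c|<1$ and
\begin{equation}\label{geometric}
\sum_{k\geq0}\varepsilon_{\tau+k\omega}w_{\tau+k\omega}=\frac{\varepsilon_\tau w_\tau}{1-|c|}.
\end{equation}
The series in item 1 thus reduces to a finite sum of the kind treated in Theorem \ref{finite}, which gives item 2.
\end{proof}

\subsection{The control sets that admit a formula}

A set is {\it elementary} if it is first-order definable in $(\R,+,\cdot,\exp,\sin|_{[0,\pi]})$. An expansion of the real field is {\it o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. We use $C^2$ cell decomposition and the basic properties of dimension in such structures \cite{vdD}. We also use that $\R_{\mathrm{an},\exp}$, in which all elementary sets are definable, is o-minimal and has analytic cell decomposition \cite{DM}.

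\begin{theorem}\label{main}
Assume the Kalman rank condition and that $Bu_0\in\operatorname{Im}A$ for some $u_0\in\inner\Omega$. For the control set $D$ of $\Sigma$ with nonempty interior, the following are equivalent:
\begin{itemize}
\item[(a)] all the vectors $\pi^-b_j$ and $\pi^+b_j$ are tame;
\item[(b)] $D$ is elementary;
\item[(c)] $D$ is definable in some o-minimal expansion of the real field;
\item[(d)] the support functions of $K^-\subset E^-$ and $K^+\subset E^+$ are analytic on dense open sets, and their orders on the components of these sets have a common finite bound.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{split}), $D$ is definable in a structure if and only if $K^-$ and $K^+$ are. A compact convex set is definable if and only if its support function is. So it is enough to treat $h=h_\infty$ for a stable matrix $A$ and nonzero vectors $b_j$.

\medskip

(a) $\Rightarrow$ (b). Put $(T_j,\kappa_j)=(\infty,1)$ if $b_j$ has real spectrum. Otherwise $\rme^{\omega A}b_j=cb_j$, and we put $(T_j,\kappa_j)=(\omega,(1-|c|)^{-1})$. The nonzero solutions of a fixed linear differential equation have a bounded number of zeros in a compact interval. So there is $N$ such that every nonzero real $f^j_p$ has at most $N$ zeros in $[0,T_j]$, and
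\begin{equation}\label{formula}
h(p)=\sum_j\kappa_j\max_{0=t_0\leq\dots\leq t_{N+1}=T_j}\Big|\sum_{k=0}^N(-1)^k\langle p,\Gamma_j(t_{k+1})-\Gamma_j(t_k)\rangle\Big| ,
\end{equation}
with $\Gamma_j(\infty)=0$. Trigonometric functions occur here only on bounded intervals, so $h$ is elementary.

\medskip

(b) $\Rightarrow$ (c) holds because $\R_{\mathrm{an},\exp}$ is o-minimal.

\medskip

(a) $\Rightarrow$ (d). Being elementary, $h$ is analytic on a dense open set. By Theorem \ref{support} and (\ref{geometric}), near some point of each component $h$ is a linear function plus a combination of at most $mN$ terms. By (\ref{upper}), its order is at most $2nmN$.

\medskip

For the two remaining implications suppose that $b_1$ is wild, and let $\lambda+i\mu$ be a non-real root of $\chi_1$. Choose real $p_1,p_2$ with
\[
f^1_{p_1}(t)=\rme^{\lambda t}\cos\mu t,\qquad f^1_{p_2}(t)=\rme^{\lambda t}\sin\mu t .
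\]

(d) fails. For any $k$, the function $f^1_p$ has at least $k$ positive zeros for all $p$ close to $p_1$. Every dense open set contains such a $p$, and Theorem \ref{support} applies.

\medskip

(c) fails. Suppose that $h$ is definable in an o-minimal structure. The set $Z$ of points near which $h$ is not $C^2$ is closed and definable, and $\dim Z\leq n-1$. Let $Z'$ be the set of points near which $Z$ is a $C^2$ hypersurface, so that $\dim(Z\setminus Z')\leq n-2$. The normal direction is a definable $C^1$ map $G:Z'\to\mathbb{P}^{n-1}(\R)$. Let $X$ be the closure of the image under $G$ of the set where $\operatorname{rank}dG\leq1$. Decomposing that set into cells shows that $\dim X\leq1$.

Fix $t_0>0$ and take the real hypersurface $S$ of Lemma \ref{sheet}, shrunk so that $\zeta>0$. By Lemma \ref{double}, $S\subset Z$. For dimension reasons $S\cap Z'$ is dense in $S$, and near each of its points the hypersurfaces $S$ and $Z$ coincide. There $G=[\gamma_1\circ\zeta]$ has rank at most one. It follows that $[\gamma_1(t_0)]\in X$ for every $t_0>0$.

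Now consider the definable map $[x]\mapsto[\langle p_1,x\rangle:\langle p_2,x\rangle]$, from the part of $X$ where it is defined to $\mathbb{P}^1(\R)$. It sends $[\gamma_1(t)]$ to $[\cos\mu t:\sin\mu t]$. The points $[\gamma_1(t)]$ are pairwise distinct, by Lemma \ref{wild}(b). So every fiber is infinite, and $\dim X\geq2$, a contradiction.
\end{proof}

\begin{remark}
For one input, $\pi^\pm b_1$ is cyclic in $E^\pm$. Condition (a) then says that on each of $E^-$ and $E^+$, either the spectrum of $A$ is real or some $\rme^{\omega A}$ with $\omega>0$ is scalar. This always holds in dimension at most two. It fails as soon as one of these spaces carries a non-real eigenvalue and an eigenvalue with a different real part.
\end{remark}

\subsection{The boundary of the control set}

The system is {\it normal} if each pair $(A,b_j)$ satisfies the Kalman rank condition. This is always so when $m=1$. In a normal system the $b_j$ are all tame or all wild. They are tame exactly when $A$ has real spectrum or some $\rme^{\omega A}$ with $\omega>0$ is scalar. We assume that $n\geq2$.

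Under normality no $f^j_p$ with $p\neq0$ vanishes identically. So the maximum of $\langle p,\cdot\rangle$ on $K_T$ is attained only by the control $u_j=\sgn f^j_p$. Hence $K_T$ is strictly convex, and each $x\in\partial K_T$ comes from a unique {\it extremal control}. Let $\nu(x)$ be the largest number of switchings of a component of this control, and put $\nu(M)=\sup_{x\in M}\nu(x)$.

The function $\nu$ is lower semicontinuous. Indeed, if $x_k\to x$, unit outer normals at $x_k$ subconverge to an outer normal $p$ at $x$, and sign changes of $f^j_p$ persist under small changes of $p$.

\begin{lemma}\label{legendre}
Assume normality, and let $M$ be a connected open subset of $\partial K_T$ that is an analytic hypersurface. For $x$ in a dense subset of $M$, an outer normal at $x$ has a connected neighborhood $W$, made of outer normals at points of $M$, on which $h_T$ is analytic and $\ord h_T=\ord M$. If the $b_j$ are wild, then $\ord M\geq\nu(M)$.
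\end{lemma}

\begin{proof}
By strict convexity the Gauss map of $M$ is injective. So it is a local diffeomorphism on a dense open subset. Near a point of this subset write $M$ as $x_n=\psi(x')$, with $K_T$ below the graph. Then
\[
(x',s)\mapsto p=s(-\nabla\psi(x'),1),\qquad s>0,
\]
is locally an analytic diffeomorphism onto an open set $W$. On $W$ we have
\[
h_T(p)=\langle p,(x',\psi(x'))\rangle,\qquad(x',\psi(x'))=\nabla h_T(p),\qquad s=p_n .
\]
Each of the fields $\C\langle\psi\rangle(s)$ and $\C\langle h_T\rangle$ thus contains both coordinate systems and both functions. By (P) they are equal, and so $\ord h_T=\ord\psi$. In the wild case Theorem \ref{support} gives $\ord M\geq\nu(x)$ on a dense subset of $M$. Lower semicontinuity extends this to all of $M$.
\end{proof}

If $A$ is stable, $D$ is a translate of $K_\infty$ after rescaling the $b_j$. So $\nu$ is defined on $\partial D$.

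\begin{theorem}\label{boundary}
Let $\Sigma$ be normal, with $A$ stable and $n\geq2$.
\begin{itemize}
\item[1.] If the $b_j$ are tame, a dense open subset of $\partial D$ is an analytic hypersurface whose components have bounded order.
\item[2.] If the $b_j$ are wild, there is no such subset. Every connected open $M\subset\partial D$ that is an analytic hypersurface satisfies
\[
\nu(M)\leq\ord M\leq2nm\,\nu(M).
\]
\item[3.] If the $b_j$ are wild and all the eigenvalues of largest real part are non-real, then $\ord M=\infty$ for every such $M$.
\end{itemize}
\end{theorem}

\begin{proof}
1. The set $\partial D$ is elementary, so it is an analytic hypersurface on a dense open subset. The bound follows from Lemma \ref{legendre} and Theorem \ref{main}(d).

2. The lower bound is in Lemma \ref{legendre}. If $\nu(M)$ is finite, the sum in item 1 of Theorem \ref{support} has at most $m\nu(M)$ terms, and (\ref{upper}) gives the upper bound. Finally, $\nu=\infty$ at the point with the outer normal $p_1$ from the proof of Theorem \ref{main}. So $\nu$ is unbounded on every dense subset of $\partial D$.

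3. Since $b_1$ is cyclic, the exponent $\lambda_1$ in (\ref{asymptotic}) is the largest real part of an eigenvalue. Hence $v_1$ lies in the sum of the generalized eigenspaces of the non-real eigenvalues. If $\langle p,v_1\rangle\neq0$, then $t\mapsto\langle p,\rme^{tR}v_1\rangle$ is a nonzero trigonometric polynomial without constant term. Its upper limit is positive and its lower limit is negative. By (\ref{asymptotic}), $f^1_p$ changes sign infinitely often. The open set $W$ of Lemma \ref{legendre} contains such a $p$, so $\nu(M)=\infty$.
\end{proof}

\begin{remark}
By time reversal the theorem also applies when $-A$ is stable. For $m=1$ and each $n\geq3$, item 3 covers an open set of systems: the controllable stable ones in which the largest real part is attained only by a simple pair of non-real eigenvalues.

System (\ref{example}), with eigenvalues $-1\pm i$ and $-2$, is one of them. For almost every $p$, its switching function has only simple zeros in $[0,\infty)$, does not vanish at $0$, and satisfies (\ref{transversal}). Step 2 in the proof of Theorem \ref{support} then shows that $h_\infty$ is analytic near $p$. By (\ref{derivatives}) and Lemma \ref{wild}(b), its Hessian has rank two. The continuous map $\nabla h_\infty$ sends the unit sphere onto $\partial D$. So $\partial D$ is analytic on a dense open subset, and yet every piece of it has infinite order.
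\end{remark}

\section{Remarks on the minimum time function}

The estimates for a finite horizon need no stability, and they apply to time-optimal control. Let $\Sigma$ be normal with $\Omega=[-1,1]^m$. Let $\mathcal{C}$ be the open set of nonzero states that can be steered to the origin, and let $\TC(x)$ be the minimum time needed.

In this section $K_T$, $\gamma_j$ and $f^j_p$ refer to the matrix $-A$. It is classical \cite{HL} that $\TC$ is continuous, that $\{\TC\leq T\}=K_T$, and that $\{\TC=T\}=\partial K_T$. The optimal control for $x\in\partial K_T$ is the negative of its extremal control. So $\nu$ is defined on $\mathcal{C}$, and it is lower semicontinuous by the same argument as before.

\begin{theorem}
Let $\Sigma$ be normal, with $\Omega=[-1,1]^m$ and $n\geq2$. The function $\TC$ is analytic on a dense open subset of $\mathcal{C}$, with bounded order on its components, if and only if $A$ has real spectrum or some $\rme^{\omega A}$ with $\omega>0$ is scalar. In every other case,
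\[
\ord\TC|_V\geq\sup_{x\in V}\nu(x)
\]
for each connected open $V\subset\mathcal{C}$ on which $\TC$ is analytic.
\end{theorem}

\begin{proof}
Wherever $\TC$ is analytic we have $\nabla\TC\neq0$, because $\TC$ decreases at unit rate along optimal trajectories, which are locally Lipschitz.

Suppose that the $b_j$ are wild. Let $x\in V$ and $T=\TC(x)$, and say $\partial_n\TC(x)\neq0$. Near $x$ the level $\{\TC=T\}$ is an analytic hypersurface $M$, the graph of a function $\psi$. Consider the ring of germs generated over $\C$ by the coordinates, by $\TC$ and its derivatives, and by $1/\partial_n\TC$. Restriction to $M$ kills the nonzero element $\TC-T$, and its image contains $\psi$ and all its derivatives. Comparing transcendence degrees gives $\ord M\leq\ord\TC$. By Lemma \ref{legendre}, $\ord\TC\geq\nu(x)$.

Some switching function equals $\rme^{\lambda t}\cos\mu t$ with $\mu\neq0$. Letting $T$ grow, we see that $\nu$ is unbounded on $\mathcal{C}$. By lower semicontinuity it is unbounded on every dense subset.

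Suppose now that the $b_j$ are tame. For $T$ in a bounded interval, $h_T(p)$ is given by a maximum as in (\ref{formula}). So $\TC$ is elementary on each $K_T$, and hence analytic on a dense open subset of $\mathcal{C}$. On a component of this subset, the map
\[
(x,s)\mapsto(p,T)=(s\nabla\TC(x),\TC(x)),\qquad s>0,
\]
is injective by strict convexity. So it is an analytic diffeomorphism on some open set. There $h_T(p)=\langle p,x\rangle$ is analytic and $x=\nabla_ph_T(p)$. By Lemma \ref{double}, we can shrink this set so that (\ref{integral}) holds on $[0,T]$.

For real spectrum each index has at most $n-1$ roots with real values. If $\rme^{-\omega A}b_j=cb_j$, then $w_{\tau+\omega}-cw_\tau$ is linear. In both cases $h_T(p)$ is a linear combination of the $p_k$, the $\langle p,\Gamma_j(T)\rangle$ and at most $N$ terms $w_\tau$, where $N$ depends only on the system.

Let $L$ be the field generated by $T$ and the entries of $p$, $\gamma_j(T)$, $\Gamma_j(T)$, and of $\gamma_j(\tau)$, $\Gamma_j(\tau)$ for these roots. It is stable under differentiation in $(p,T)$, and its transcendence degree is at most $n+1+2n(m+N)$. It contains $T=\TC(x)$ and the local coordinates $(x,p_k)$, where $k$ is such that $\partial_k\TC\neq0$. By (P), it contains $\C\langle\TC\rangle$. This bounds the order.
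\end{proof}

\begin{remark}
All the results above use that $\Omega$ is a box, so that every zero of a switching function contributes to the support function. We do not treat general polytopes. Nor do we claim that membership in $D$ is undecidable in the wild case. Theorem \ref{main} only shows that it cannot be decided by defining $D$ in an o-minimal structure.
\end{remark}

\end{document}
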